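# The Cost of Precision in Particle Tracking on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of two snapshots of $N$ identical particles diffusing on a line is a permanent. Chertkov, Kroc and Vergassola approximated it by Belief Propagation and improved the estimate through the Loop Series. We determine how far any such improvement can go, for uniformly seeded particles and data drawn from the model itself. Our running-time lower bounds assume the randomized Exponential Time Hypothesis. At a fixed density of at least one particle per diffusion length, $O(\log^3N)$ bits of the log-likelihood and of the matching probabilities can be computed in deterministic polynomial time. No randomized polynomial-time algorithm computes $\log^3N(\log\log N)^{2+\varepsilon}$ bits, even with probability $9/10$ over the data. With $N^\alpha$ particles per diffusion length, $0\le\alpha\le1$, one can compute $N^\gamma$ bits in time $\exp(N^{\theta+o(1)})$, where $\theta=\min\{1,(2\alpha+\gamma)/3,\gamma/2\}$, and this exponent cannot be lowered.

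## 1 Introduction

Many methods of approximate inference begin with a cheap estimate of a partition function and add corrections of increasing cost. This raises the question of how much accuracy a given amount of work can buy.

We study this question for the tracking model of Chertkov, Kroc and Vergassola [1], in which identical particles move on a line and are recorded twice. The partition function is a sum over matchings between the two frames. In [1] it is estimated by Belief Propagation (BP), which is then corrected by a saddle-point evaluation of the Loop Series. The need for approximation is motivated there by Valiant's theorem on the permanent [2]. That theorem concerns the exact value for worst-case matrices. A tracking matrix has only $2N$ parameters, is random, and is wanted to finite precision. The classical average-case results [3, 4] do not apply either, since they concern independent entries.

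On the algorithmic side, BP is now known to be accurate to a factor $2^{N/2}$ [5, 6], and deterministic polynomial-time algorithms have recently reached subexponential factors [7]. Markov chain methods [8, 9] give $O(\log N)$ bits in polynomial time. For matchings on a line at fixed density, Fan, Wee and Yang [10] approximate the marginals by a local algorithm applied after sorting.

Our main contribution is *a lower bound on the time needed to reach a given precision on typical tracking data, conditional on the randomized Exponential Time Hypothesis, together with algorithms that attain its exponent*. The bound applies to every algorithm, and hence to every resummation of the Loop Series. It is stated in Section 2, and the algorithms are given in Section 3.

The main technical step is *a subexponential-time reduction from counting matchings in a graph with $m$ edges to permanents built from a Fourier matrix of order $m^{1+\eta}$*, for any $\eta>0$. It is proved in Section 4. In Section 5 we extract such permanents from typical data by continuing the positions of the leftmost particles into the complex plane.

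## 2 Particle tracking problem

For given diffusivity and velocity gradient, rescaling the two frames puts the weights of [1], up to an explicit factor, in the form
$$A_{ij}=e^{-(x_i-y_j)^2/2},\qquad Z(x,y)=\operatorname{per}A,\qquad \mu(\sigma)=\frac1Z\prod_{i=1}^NA_{i\sigma(i)}. \tag{1}$$
Here $\sigma$ is a permutation. We call the particles of the first frame *rows* and those of the second frame *columns*.

*Typical data* at density $\rho$ are generated as follows. Draw $N$ independent uniform points in $[0,N/\rho]$, and add an independent standard Gaussian to each to obtain the second frame. Then sort each frame. The resulting pair $(x,y)$ has density proportional to $Z(x,y)$ on
$$\Omega=\{0<x_1<\dots<x_N<N/\rho,\ \ y_1<\dots<y_N\}.$$

An algorithm receives the positions rounded to $2b$ binary places. We consider two tasks for the rounded input:

1. Compute $\ln Z$ to within $2^{-b}$.
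2. Compute all marginals $\mu(\sigma(i)=j)$ to within $2^{-b}$.

An algorithm *solves* a task if, for all large $N$, it is correct with probability at least $9/10$ over typical data and its own random choices.

The randomized Exponential Time Hypothesis (rETH) asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $e^{cn}$. We use one consequence of it [11, Theorem 1.3(iii)]: no randomized algorithm counts the perfect matchings of bipartite graphs with $m$ edges in time $e^{o(m)}$.

**Theorem.** *The following statements hold for each of the two tasks. All fixed parameters are rational.*

*(a) Fix $\rho\ge1$. If $b=O(\ln^3N)$, the task is solved in deterministic polynomial time. Under rETH, for every $\varepsilon>0$, no randomized polynomial-time algorithm solves it for $b=\lceil\ln^3N\,(\ln\ln N)^{2+\varepsilon}\rceil$.*

*(b) Fix $0\le\alpha\le1$ and $\gamma>0$. Let $\rho=\lceil N^\alpha\rceil$, $b=\lceil N^\gamma\rceil$ and*
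$$\theta=\min\Big\{1,\ \frac{2\alpha+\gamma}{3},\ \frac\gamma2\Big\}.$$
*The task is solved in deterministic time $\exp(N^{\theta+o(1)})$. Under rETH, for every $\varepsilon>0$, no randomized algorithm solves it in time $\exp(N^{\theta-\varepsilon})$.*

*(c) For any $\alpha,\gamma$ as in (b), a randomized polynomial-time solution would imply $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.*

The logarithm of the optimal running time is thus roughly the least of $N$, $(\rho^2b)^{1/3}$ and $\sqrt b$. We know of no earlier computational lower bound for typical data from this model.

## 3 Uncrossing and dynamic programming

Both algorithms rest on an exchange argument of the kind used for one-dimensional random permutations in [12]. Throughout this section $x$ and $y$ are arbitrary sorted vectors and $N\ge2$.

**Lemma 1.** *Let $(i_1,j_1),\dots,(i_t,j_t)$ be pairs with distinct rows and $i_a\le k<j_a$. Then*
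$$\mu\big(\sigma(i_a)=j_a\text{ for all }a\big)\le\prod_{a=1}^tN\,e^{-(x_{k+1}-x_{i_a})(y_{j_a}-y_k)}.$$
*The same holds with the frames exchanged.*

*Proof.* A matching in the event has at least $t$ rows $r>k$ with $\sigma(r)\le k$. Take the first $t$ of them, $r_1,\dots,r_t$, and exchange the partners of $i_a$ and $r_a$. Each exchange raises the logarithm of the weight by
$$(x_{r_a}-x_{i_a})(y_{j_a}-y_{\sigma(r_a)})\ge(x_{k+1}-x_{i_a})(y_{j_a}-y_k).$$
The new matching and the list $(r_a)$ determine $\sigma$, so the map is at most $N^t$-to-one. ∎

Our dynamic programs only add and multiply nonnegative numbers, so floating-point arithmetic with polynomially many digits suffices.

**Proposition 2.** *Suppose that $x_{i+s}-x_i\ge s/\varrho$ and $y_{i+s}-y_i\ge s/\varrho$ whenever $s\ge s_0$. Put $\beta=b+2+\ln(2N^2)$ and*
$$s_*=\big\lceil\max\{s_0,\ \varrho\sqrt{6\ln N},\ (2\varrho^2\beta)^{1/3}\}\big\rceil.$$
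*Then $\ln Z$ can be computed to within $2^{-b}$ in time $e^{O(s_*)}$ times a polynomial in $b$ and the input length.*

*Proof.* For $a\ge0$ write $s=2^as_*$ and $m_a=s_*/4^a$. Call a set $S$ of $k$ columns *admissible* if, for every $a$, it contains at most $m_a$ columns above $k+2s$ and omits at most $m_a$ columns from $[1,k-2s]$.

Suppose that $\sigma(\{1,\dots,k\})$ violates the first condition. Then $\sigma$ contains $t=\lfloor m_a\rfloor+1$ pairs with $i\le k$ and $j>k+2s$. Apply Lemma 1 at the cut $k+s$ and sum over the pairs. The probability is at most
$$\big(N^3e^{-s^2/\varrho^2}\big)^t\le e^{-ts^2/(2\varrho^2)}\le e^{-s_*^3/(2\varrho^2)}\le e^{-\beta}.$$
The second condition is handled at the cut $k-s$, with the frames exchanged. There are at most $2N^2$ nontrivial conditions. Hence, with probability at least $1-e^{-b-2}$, all the sets $\sigma(\{1,\dots,k\})$ are admissible.

The total weight of these matchings is computed by the recursion
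$$T(\emptyset)=1,\qquad T(S)=\sum_{j\in S}A_{|S|,j}\,T(S\setminus\{j\}), \tag{2}$$
restricted to admissible sets.

To count admissible sets of size $k$, first choose their intersection with $(k-2s_*,k+2s_*]$. Each shell $(k+2s,k+4s]$, and its counterpart below $k$, then allows at most $(2es/m_a)^{m_a}$ choices. The count is at most
$$2^{4s_*}\prod_{a\ge0}(2e\,8^a)^{2s_*/4^a}=e^{O(s_*)}.\qquad∎$$

The second algorithm needs no assumption on density. It combines the low-rank permanent expansion of Barvinok [13] with a hierarchy of local expansions, as in the fast multipole method [14].

**Proposition 3.** *If all positions lie in $[-W,W]$, where $W\ge2$, then $\ln Z$ can be computed to within $2^{-b}$ in time*
$$\exp\big(O\big((\sqrt b+\log^2N)\log N\log W\big)\big)$$
*times a polynomial in the input length.*

*Proof.* It suffices to approximate $\operatorname{per}(e^{x_iy_j})$, which differs from $Z$ by an explicit factor.

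*Expansion.* Build a balanced binary tree with ordered leaves $1,\dots,N$, where leaf $i$ holds row $i$ and column $i$. For $i<j$, let $v$ be the lowest common ancestor of $i$ and $j$, and let $k$ be the last leaf of its left child. Let $h$ be the least integer power of 2 that is at least $\max\{x_{k+1}-x_i,\,1/(2W)\}$, and put $\xi=x_{k+1}-h$. There are $O(\log W)$ possible values of $h$. We have
$$e^{x_iy_j}=\sum_{r\ge0}\Big[e^{(x_i-\xi)y_k}\frac{(x_i-\xi)^r}{r!}\Big]\Big[e^{\xi y_j}(y_j-y_k)^r\Big], \tag{3}$$
and $\lambda_{ij}=(x_i-\xi)(y_j-y_k)$ satisfies
$$0\le\lambda_{ij}\le(x_{k+1}-x_i)(y_j-y_k)+2. \tag{4}$$
Call $(v,+,h)$ the *channel* of the pair $(i,j)$. Pairs with $i>j$ receive channels $(v,-,h)$ in the same way, with the frames exchanged.

The permanent is now a sum of nonnegative terms, indexed by a matching and a degree $r$ for each of its off-diagonal pairs. After normalization, the matching has law $\mu$. Given the matching, the degrees are independent Poisson variables with means $\lambda_{ij}$.

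*Truncation.* Fix $t$ pairs in one channel. By Lemma 1 and (4), the probability that they all occur, with degrees $r_1,\dots,r_t$, is at most
$$\prod_a e^2N\,e^{-2\lambda_a}\frac{\lambda_a^{r_a}}{r_a!}\le\prod_ae^2N\,2^{-r_a}.$$
Choose $r_0=O(\log N)$ so that $e^2N^3\sum_{r>r_0}2^{-r/2}\le1/2$, and call a degree *heavy* if it exceeds $r_0$. The probability that the heavy degrees in a given channel sum to more than $H$ is then at most $2^{-H/2}\sum_{t\ge1}2^{-t}=2^{-H/2}$.

At most $N^2$ channels are nonempty. Take $H=2b+4+4\log_2N$, and retain only the terms in which every channel has heavy sum at most $H$. This loses at most a fraction $2^{-b-2}$ of the permanent.

*Summation.* Let each row and column choose a label, consisting of a degree and a channel in which it can occur, and give it its factor from (3). Alternatively, row $i$ and column $i$ may jointly choose the diagonal entry. Each channel is a product of a set of rows and a set of columns. Hence a labelling in which each label $\ell$ is chosen by $\nu_\ell$ rows and $\nu_\ell$ columns accounts for exactly $\prod_\ell\nu_\ell!$ terms of equal weight.

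For each node, tabulate the total weight of the labellings of its subtree. Index the table by the row counts and column counts of the labels that belong to strict ancestors. To merge two children, add their count vectors and discard vectors that violate the truncation. Then require equal row and column counts for the labels of the current node, and multiply by their factorials.

A table involves $O(\log N\log W)$ channels. For each channel and frame, the light counts have at most $(N+1)^{r_0+1}$ values. The heavy counts describe a partition of an integer at most $H$, so they have $e^{O(\sqrt H)}$ values. Merging takes time polynomial in the table size, which gives the bound. ∎

**Proof of the upper bounds in the Theorem.** Before sorting, each frame consists of independent points with density at most $\rho/N$. The probability that some $s+1$ of them span less than $s/(e^2\rho)$ is at most
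$$N\binom Ns\Big(\frac{s}{e^2N}\Big)^s\le Ne^{-s}.$$
So with probability $1-o(1)$, allowing for rounding, Proposition 2 applies with $\varrho=15\rho$ and $s_0=\lceil2\ln N\rceil$. Likewise, Proposition 3 applies with $W=2N$.

In (a) we have $s_*=O(\ln N)$. In (b), the unrestricted recursion (2) gives the exponent $1$, and Proposition 3 gives $\gamma/2$. If $(2\alpha+\gamma)/3$ is the minimum, then $\alpha\le\gamma/4$, and so $s_*=N^{(2\alpha+\gamma)/3+o(1)}$.

Finally, $\mu(\sigma(i)=j)=A_{ij}Z^{(ij)}/Z$, where $Z^{(ij)}$ omits row $i$ and column $j$. Deleting particles preserves the hypotheses of both propositions, so the same bounds hold for marginals. ∎

## 4 Sparse graphs, spheres and Fourier permanents

Write $\iota=\sqrt{-1}$. A *Fourier permanent of size $(n,M)$* is
$$\Phi(a,c)=\operatorname{per}\big(e^{2\pi\iota\,a_ic_j/M}\big)_{i,j\le n},\qquad a,c\in\{0,\dots,M-1\}^n.$$

**Proposition 4.** *Fix $\eta>0$. The number of perfect matchings of a bipartite graph with $m$ edges can be written as a linear combination of $e^{o(m)}$ Fourier permanents of one size $(n,M)$, with coefficients of modulus at most 1, where*
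$$n=\Theta(m),\qquad n\le M=O(m^{1+\eta}).$$
*There is also such a representation with $m^{O(1)}$ terms, $n=\Theta(m)$ and $n\le M=m^{O(1)}$. In both cases the terms can be listed, with polynomially many digits of each coefficient, in polynomial time per term.*

We divide the rows into groups and test each group with a constant number of sums. The grouping is in the spirit of Curticapean's block interpolation [15]. The test uses Behrend's observation [16] that points on a sphere can average to a point on that sphere only if they coincide. Behrend's construction has been used for conditional lower bounds before, for example in [17].

*Proof.* We may assume that $m$ is large, the sides have equal size and no vertex is isolated. A vertex of degree above three can be replaced by a path $v'wv''$, with two of its edges moved to $v'$ and the rest to $v''$. This preserves the number of perfect matchings. We may therefore assume maximum degree three and $n_0=\Theta(m)$ vertices on each side.

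Fix an integer $D\ge\max\{2,218/\eta\}$, and put $K=\lceil n_0^{1/D^2}\rceil$ and $B=K^D$. Then $n_0\le B^D=O(m)$. Constants in this proof may depend on $D$.

*Routing.* Give the rows distinct addresses in $[B]^D$, and likewise the columns. By König's theorem, the edges split into three matchings. Each extends to a permutation of $[B]^D$.

Every permutation of $[B]^D$ is a product of $T=2D-1$ permutations, each changing one coordinate only. This is the classical routing argument [18], which we recall. Join the last $D-1$ coordinates of each point to those of its image. This gives a $B$-regular bipartite multigraph, whose edges can be properly coloured with $B$ colours. Set the first coordinate of each point to its colour, route recursively within each slice, and then correct the first coordinate.

Each edge $(i,j)$ thus receives a route $z_0,\dots,z_T$ from the address of $i$ to that of $j$. Replace the edge by the path
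$$i,\ j_0,\ i_1,\ j_1,\ \dots,\ j_{T-1},\ i_T,\ j.$$
The path has an even number of internal vertices, so the number of perfect matchings is unchanged. Give the new column $j_t$ the address $z_t$. Assign to the new row $i_t$ an axis-parallel line through $z_{t-1}$ and $z_t$. Assign to each original row any axis-parallel line through its address.

The new graph has $n=\Theta(m)$ rows. Each column $j$ has an address $u(j)$, shared by at most $3T+1$ columns. Each row has a line that contains the addresses of all its neighbours.

*Tags.* Let the *tag* of column $j$ record:

- the squared norm $|u(j)|^2$;
- the pair $(k,u_k(j))$, for each direction $k$ of the line of a neighbouring row;
- a serial number among the columns with address $u(j)$.

There are $Q=O(B^5)$ possible tags. Encode them as integers $\chi(j)\in[Q]$. For each row $i$, put
$$P_i(z)=\prod_{j\sim i}(z-\chi(j))^2=\sum_{l=0}^6P_{il}z^l.$$

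*The test.* Divide the rows of each line into as few groups of size at most $K$ as possible. The number of groups is
$$G\le n/K+DB^{D-1}=O(m^{1-1/D^2}).$$
Consider a group $\Gamma$ whose line has direction $k$ and fixed coordinates $v_l$, $l\ne k$. For any bijection $\sigma$ from rows to columns, define
$$U_l=\sum_{i\in\Gamma}u_l(\sigma(i))\quad(1\le l\le D),\qquad V_l=\sum_{i\in\Gamma}P_{il}\,\chi(\sigma(i))^l\quad(0\le l\le6).$$
We claim that $\sigma(i)\sim i$ for all $i\in\Gamma$ if and only if
$$\sum_lV_l=0\qquad\text{and}\qquad U_l=|\Gamma|v_l\ \text{ for all }l\ne k. \tag{5}$$

Necessity is clear. Conversely, since $P_i\ge0$, the first equation forces each $\sigma(i)$ to have the tag of some neighbour $j(i)$ of $i$. Their addresses then have the same norm and the same $k$th coordinate. Therefore $\sum_{l\ne k}u_l(\sigma(i))^2=\sum_{l\ne k}v_l^2$. The remaining equations in (5) now give
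$$\sum_{i\in\Gamma}\sum_{l\ne k}\big(u_l(\sigma(i))-v_l\big)^2=0.$$
Thus $\sigma(i)$ and $j(i)$ have the same address and serial number, which proves the claim.

*Fourier expansion.* Write the $D+7$ sums uniformly as
$$S_l=\sum_{i\in\Gamma}\psi_l(i)\,\phi_l(\sigma(i)),$$
with integer functions $\psi_l,\phi_l$ that do not depend on $\Gamma$. We have $|U_l|\le KB$ and $|V_l|\le64KQ^6$. By Bertrand's postulate, we can choose distinct primes $p_l$, each exceeding twice the corresponding bound and within a constant factor of it. Their product satisfies
$$n\le M=O\big((KB)^D(KB^{30})^7\big)=O(B^{D+218})=O(m^{1+\eta}).$$

The residue of $S_l$ modulo $p_l$ determines $S_l$. The indicator of (5) therefore has an expansion
$$\sum_{t\in\prod_l\mathbb Z_{p_l}}w_\Gamma(t)\exp\Big(2\pi\iota\sum_l\frac{t_lS_l}{p_l}\Big),\qquad|w_\Gamma(t)|\le1.$$
Multiply these expansions over all groups and sum over $\sigma$. The result is the number of perfect matchings.

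Each choice of $(t_\Gamma)$ contributes $\prod_\Gamma w_\Gamma(t_\Gamma)\,\Phi(a,c)$. Here $c$ is given by the Chinese remainder theorem, and $a$ is explicit:
$$c_j\equiv\phi_l(j)\pmod{p_l}\ \text{ for all }l,\qquad a_i\equiv\sum_lt_{\Gamma(i),l}\,\psi_l(i)\frac M{p_l}\pmod M.$$
There are $M^G=e^{o(m)}$ terms.

For the second representation, omit the routing and the sums $U_l$. Put $\chi(j)=j$ and use a single group containing all rows. Then $M=m^{O(1)}$ and there are $M$ terms. ∎

## 5 Analytic continuation and typical data

We now compute Fourier permanents from typical data. The scheme follows the interpolation reductions of [3, 4]. Only $n$ particles of each frame are moved, so the required precision depends on $n$ rather than on $N$. We need the following lemma, which is proved in the Appendix.

**Lemma 5.** *There is a constant $C_0$ with the following property. Let $d\ge2$ be an integer, let $J=320d$, and let $0<\delta\le d^{-C_0}$ be rational. Let $f$ be entire and positive on the real axis, with $f(0)=1$ and $|f(t)|\le e^{d|t|}$ for $|t|\le2$. Let $g$ be either $f'/f$, or $\ln f$ plus an unknown real constant.*

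*Given rationals $v_1,\dots,v_J$ such that $|v_k-g(\delta k/J)|\le\delta^{16d}$ for all but at most $0.45J$ indices, one can compute $f(\iota)$ to within $e^{-2d}$ in polynomial time.*

**Proposition 6.** *There is a constant $C$ with the following property. Suppose that $1\le\rho\le N$, $\max\{C,\ln N\}\le n<N$, $n\le M$ and*
$$b\ge C\Big(\frac{n^3}{\rho^2}+nM\Big)\ln^2(\rho M). \tag{6}$$
*Suppose that an algorithm performs one of the two tasks, with parameters $(N,\rho,b)$, with probability at least $9/10$. Then any Fourier permanent of size $(n,M)$ can be computed to within $e^{-n}$, with probability at least $0.54$, using $(Nb)^{O(1)}$ time and calls to the algorithm.*

*Proof.* In this proof $o(1)$ refers to $n\to\infty$. Put
$$R=2n/\rho+4\sqrt{M\ln M},$$
so that $R^2\ge16n\ln n\ge16\ln N$ and $R\le6M$. Sample typical data $\omega=(x,y)$. Call the first $n$ particles of each frame the *core*.

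*A likely event.* Let $\mathcal T$ be the event that:

- $|x_i-y_i|\le2\sqrt{\ln N}$ for all $i$;
- $x_n\le2n/\rho$;
- each core particle is farther than $h=(\rho M)^{-3}$ from every other particle of its frame, and each core row is farther than $h$ from $0$ and $N/\rho$.

The first condition holds with probability $1-o(1)$ by the Gaussian tail bound, since sorting does not increase the largest displacement. The second does so by Chebyshev's inequality. Together they place the core in $[-R,R]$ and give $y_j\ge-R/2$ for all $j$. The expected number of close pairs with a member in $[-R,R]$, or of rows close to an endpoint, is $O(R\rho^2h)=o(1)$. Thus $\Pr(\mathcal T)=1-o(1)$. The estimates below are for $\omega\in\mathcal T$.

*A Lipschitz bound.* Move the core particles to arbitrary real positions in $[-13R,13R]$. We claim that every partial derivative of $\ln Z$ is $O(R)$ at the new configuration.

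After sorting again, $|x_i-y_i|\le26R$ for all $i$. Suppose that $y_j-x_i=\ell\ge104R$, and let $k$ be the last index with $x_k\le x_i+\ell/2$. Then $y_k\le y_j-\ell/4$, so $i\le k<j$. Lemma 1 gives $\mu(\sigma(i)=j)\le Ne^{-\ell^2/8}$. The case $x_i-y_j\ge104R$ is symmetric.

Since $R^2\ge16\ln N$, the expected distance from any particle to its partner is $O(R)$. This expectation bounds the corresponding derivative, which proves the claim.

*The curve.* Given $\Phi(a,c)$, put $\hat a_i=-2\pi a_i/\sqrt M$ and $\hat c_j=c_j/\sqrt M$. Keep the other particles fixed, and move the core along
$$x_i(t)=(1+t^2)x_i+t^2R+t\hat a_i,\qquad y_j(t)=(1+t^2)y_j+t^2(R+\hat c_j). \tag{7}$$
Write $\omega(t)$ for this configuration and put $f_a(t)=Z(\omega(t))/Z(\omega)$. Define $f_0$ in the same way, with $a=0$ and the same $c$.

For complex $|t|\le2$, each core coordinate moves by at most $6R|t|$. By the Lipschitz bound, the real parts of these moves change $\ln Z$ by $O(nR^2|t|)$. The imaginary parts multiply the modulus of each term by at most $e^{O(nR^2|t|^2)}$. So for $d=\lceil C_1nR^2\rceil$, with a suitable constant $C_1\ge1$, both curves satisfy
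$$|f(t)|\le e^{d|t|}\quad(|t|\le2),\qquad f(t)\ge e^{-dt}\quad(0\le t\le2). \tag{8}$$
For $a=0$ the configuration $\omega(\iota)$ is real, so we also have $f_0(\iota)\ge e^{-d}$.

*The value at $t=\iota$.* Here $x_i(\iota)=-R+\iota\hat a_i$ and $y_j(\iota)=-R-\hat c_j$. The entries between core particles are
$$e^{\hat a_i^2/2}\,e^{-\hat c_j^2/2}\,e^{2\pi\iota\,a_ic_j/M}.$$
In the real configuration with $a=0$, let $q$ be the probability that some core row is matched outside the core. Lemma 1 at the cut $n$ gives
$$q\le N^3e^{-R^2/2}\le e^{3n-8n\ln n}.$$

For general $a$, the modulus of each matching's weight is exactly $e^{|\hat a|^2/2}$ times its weight for $a=0$. Consider the ratio $e^{-|\hat a|^2/2}f_a(\iota)/f_0(\iota)$. Matchings that preserve the core contribute $(1-q)\Phi(a,c)/n!$ to it, since the partition function of the remaining particles cancels. The other matchings contribute at most $q$ in modulus. Hence
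$$\Big|e^{-|\hat a|^2/2}\frac{f_a(\iota)}{f_0(\iota)}-\frac{\Phi(a,c)}{n!}\Big|\le2q.$$
If $f_a(\iota)$ and $f_0(\iota)$ are known to within $e^{-2d}$, we obtain $\Phi(a,c)$ to within $n!\,(2q+O(e^{-d}))\le e^{-n}$.

*The queries.* Choose a rational $\delta=\Theta((\rho M)^{-C_2})$, with $C_2$ a large constant. Since $d=O(M^3)$, we can ensure that $\delta\le d^{-C_0}$, $12R\delta<h$ and $d\delta=o(1)$. On each of the two curves, run the algorithm on the roundings of $\omega(\delta k/J)$ for $k=1,\dots,J$.

Fix a curve and $t\in[0,\delta]$. The map $\omega\mapsto\omega(t)$ is affine and injective, with Jacobian $(1+t^2)^{2n}\ge1$. It sends $\mathcal T$ into $\Omega$. Let $p\propto Z$ be the density of typical data, and let $\varphi(\omega)$ be the algorithm's failure probability on the rounding of $\omega$. By (8),
$$\int_{\mathcal T}p(\omega)\varphi(\omega(t))\,d\omega\le e^{d\delta}\int_{\mathcal T}p(\omega(t))\varphi(\omega(t))\,d\omega\le\frac{e^{d\delta}}{10}.$$
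Apply Markov's inequality to each curve. With probability at least $5/9-o(1)$, the event $\mathcal T$ holds and at most $0.45J$ answers on each curve are wrong.

For the first task, a correct answer approximates $\ln f(t)+\ln Z(\omega)$. For the second, it yields an approximation of
$$\frac{f'(t)}{f(t)}=-\sum_{i,j}\mu_{\omega(t)}(\sigma(i)=j)\,\big(x_i(t)-y_j(t)\big)\big(x_i'(t)-y_j'(t)\big).$$
In either case the error, including the effect of rounding, is at most $(NM)^{O(1)}2^{-b}$. Since $d=O(n^3/\rho^2+nM\ln M)$ and $\ln N\le n$, condition (6) makes this error at most $\delta^{16d}$. Lemma 5 now supplies $f_a(\iota)$ and $f_0(\iota)$.

It suffices to sample $\omega$ to polynomially many digits. These determine all the rounded queries, except with probability $o(1)$. ∎

**Proof of the lower bounds in the Theorem.** Given a bipartite graph with $m$ edges, apply Proposition 4 and evaluate each term by Proposition 6. Repeat each evaluation $O(m)$ times, taking medians of the real and imaginary parts, so that all evaluations succeed with high probability. The total error is $e^{o(m)}e^{-n}<1/2$, so rounding gives the number of perfect matchings. It remains to choose $N$.

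For (a), take $\eta=1$ and $N=\lceil\exp(m/(\ln m)^{\varepsilon/4})\rceil$. Then $b\sim m^3(\ln m)^{2+\varepsilon/4}$, while the right side of (6) is $O(m^3\ln^2m)$. Also $\ln N\le n<N$ for large $m$. Every polynomial in $N$ is $e^{o(m)}$, so a polynomial-time algorithm contradicts rETH.

For (b), we may assume $\varepsilon<\theta$. Take $N=\lceil m^{1/(\theta-\varepsilon/2)}\rceil$ and choose $\eta$ with $(1+\eta)(\theta-\varepsilon/2)<\theta$. For large $m$ we then have $n\le M\le N^{\theta'}$, with a fixed $\theta'<\theta$. The inequality $\theta\le1$ gives $n<N$. The inequalities $3\theta-2\alpha\le\gamma$ and $2\theta\le\gamma$ give (6). Each call costs $\exp(N^{\theta-\varepsilon})=e^{o(m)}$, again contradicting rETH.

For (c), use the second representation in Proposition 4 and take $N=\lceil M^{2/\theta}\rceil$. The whole reduction then runs in polynomial time, and counting perfect matchings of bipartite graphs is #P-complete [2]. ∎

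## 6 Conclusions

Under rETH, we have found the exponent of the time needed to compute a given number of bits of the tracking likelihood, or of its marginals, on typical one-dimensional data. At fixed density $\rho\ge1$, the number of bits available in polynomial time is determined up to a factor $(\log\log N)^{2+\varepsilon}$. No correction scheme for BP can exceed these limits.

The lower bounds concern high precision. They do not obstruct learning the flow parameters to within their statistical error. We also leave open the corresponding exponents in two and three dimensions, where our algorithms lose the ordering on which they depend.

## Appendix

We prove Lemma 5. The decoding step is a Berlekamp–Welch procedure that tolerates small errors in the correct values. Such procedures are due to Bouland, Fefferman, Landau and Liu [19] and, in polynomial time by linear programming, to Quek [20]. We include the argument for completeness.

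*Proof of Lemma 5.* Write $f=\sum f_kt^k$. Cauchy's estimate gives $|f_k|\le e^{2d}2^{-k}$, so the terms with $k>8d$ contribute at most $e^{-3d}$ to $f(\iota)$.

On $|t|\le1/d$ we have $|f-1|\le4$. By Schwarz's lemma, $|f-1|\le1/2$ on $|t|\le1/(8d)$. Hence $\ln f=\sum_{k\ge1}\ell_kt^k$ there, with $|\ell_k|\le(8d)^k$.

Let $P(\tau)$ be the Taylor polynomial of degree $16d$ of $g(\delta\tau)$, and put $\tau_k=k/J$. The bounds on $\ell_k$ give an explicit $\epsilon=d^{O(d)}\delta^{16d}$ such that $|v_k-P(\tau_k)|\le\epsilon$ for all but at most $144d$ indices.

By linear programming, find a monic real polynomial $E$ of degree $144d$ and a real polynomial $F$ of degree at most $160d$ such that
$$|E(\tau_k)|\le1,\qquad|F(\tau_k)-v_kE(\tau_k)|\le\epsilon\qquad(1\le k\le J).$$
A solution exists: let the roots of $E$ be $144d$ nodes that include all the exceptional ones, and put $F=PE$.

For any solution, $|F-PE|\le2\epsilon$ at $176d$ or more nodes. By Lagrange interpolation, $|F-PE|\le d^{O(d)}\epsilon$ on $[0,1]$. Each complex root of $E$ is closer than $1/(2J)$ to at most one node. We can therefore find $16d+1$ nodes at which $|E|\ge(2J)^{-144d}$. Interpolating the values of $F/E$ at these nodes gives the coefficients of $P$ to within $d^{O(d)}\epsilon$.

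For either choice of $g$, dividing by powers of $\delta$ yields $\ell_1,\dots,\ell_{8d}$ to within $d^{O(d)}\delta^{8d}$. The numbers $f_0,\dots,f_{8d}$ are the first Taylor coefficients of $\exp(\sum_{k\le8d}\ell_kt^k)$. On $|t|=1/(16d)$ this exponent has modulus at most 1. Cauchy's estimate on that circle shows that using the approximate $\ell_k$ changes these coefficients by at most $d^{O(d)}\delta^{8d}$.

The implied constants do not depend on $C_0$ once $C_0$ is large. For large enough $C_0$ we therefore obtain $\sum_{k\le8d}f_k\iota^k$ to within $e^{-3d}$, and hence $f(\iota)$ to within $e^{-2d}$. ∎
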